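# Tight Bounds for the Submodular Load Balancing with Submodular Penalties under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the heterogeneous submodular load balancing problem with submodular penalties in the value-oracle model. The number $m$ of machines is fixed, the load functions have curvature at most a fixed $\kappa<1$, and the penalty is an arbitrary polymatroid function. Let $d=1-\kappa+\kappa/m$. We prove that the best approximation ratio achievable with polynomially many queries is

$$\frac1{1-e^{-d}}-\min_{k=1,2,\dots}\Big\{\frac1{2k}+\frac{k-1}{md^2}\Big\},$$

up to an additive error that tends to zero as $m\to\infty$, uniformly in $\kappa$. Without rejection, the best ratio is exactly $1/d$. Thus, for large $m$, penalties begin to make the problem harder at $1-\kappa=2/\sqrt m$, and this is the first of infinitely many transitions. We also find the exact ratio for $\kappa=0$ and, when $m$ is large, for $9/m^2\le1-\kappa\le1/(3\sqrt m)$.

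**Keywords:** load balancing; submodular penalties; curvature; lower bound; approximation algorithm

## 1. Introduction

The load balancing problem asks for an assignment of $n$ elements to $m$ machines that minimizes the largest load. Its study goes back to Graham [1]. For additive loads under the heterogeneous setting, Horowitz and Sahni [2] gave an approximation scheme for fixed $m$, and Lenstra et al. [3] gave a 2-approximation for arbitrary $m$. Bartal et al. [4] allowed elements to be rejected at a penalty. For the preemptive version with additive penalties, Hoogeveen et al. [5] obtained the ratio $e/(e-1)$ by threshold rounding.

Submodular loads are much harder. Svitkina and Fleischer [6] ruled out a ratio of $o(\sqrt{n/\log n})$ with polynomially many queries. Wei et al. [7] showed that the best ratio is $m$ when $m$ is small. Both lower bounds use functions of curvature one, where the curvature $\kappa$ of Conforti and Cornuéjols [8] measures the distance from additivity.

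Iyer et al. [9] showed that smaller curvature helps in many minimization problems. For load balancing without rejection, Wei et al. [7] obtained a ratio of at most $2/(1-\kappa)$. The factor 2 comes from the scheduling subroutine and can be replaced by $1+\varepsilon$ for fixed $m$. Nagano and Kishimoto [10] extended this bound to subadditive loads.

Liu, Xing and Li [11] introduced the submodular load balancing (SLB, for short) with submodular penalties and gave an $(m+1)$-approximation under the heterogeneous setting. They proposed bounded curvature as a possible route to better ratios.

In this paper, we determine how much it can give. Let $\rho(m,\kappa)$ be the best ratio when the loads have curvature at most $\kappa$, as defined in Section 2. Throughout, $0\le\kappa<1$ and

$$\delta=1-\kappa,\qquad d=\delta+\frac\kappa m,\qquad r=\frac1d,\qquad \Psi(X)=\min_{k=1,2,\dots}\Big\{\frac1{2k}+\frac{k-1}X\Big\}.$$

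**Theorem 1.** *We have*

$$\lim_{m\to\infty}\ \sup_{0\le\kappa<1}\ \Big|\rho(m,\kappa)-\frac1{1-e^{-d}}+\Psi(md^2)\Big|=0.$$

The error is additive, although the ratio itself ranges from a constant to nearly $m$. In two ranges we obtain the exact value.

**Theorem 2.** *For all $m\ge1$ and $0\le\kappa<1$:*

1. *$r\le\rho(m,\kappa)\le1/(1-e^{-d})$. If rejection is forbidden, the best ratio is exactly $r$.*
2. *If $\kappa\delta r^3\ge8m$, then $\rho(m,\kappa)=r$. For large $m$, this includes all $\kappa$ with $9/m^2\le1-\kappa\le1/(3\sqrt m)$.*
3. *$\rho(m,0)=1/\big(1-(1-1/m)^m\big)$.*

Hence $\rho-r$ is the loss caused by the penalty. Table 1 lists some consequences. In its third row, the loss vanishes in the limit if and only if $\xi\le2$. The maximizing $k$ changes at $\xi^2=4,12,24,\dots$, that is, at the numbers $2k(k+1)$.

**Table 1.** The best ratio under the heterogeneous setting. Limits are taken as $m\to\infty$.

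| Curvature of the loads | $\rho(m,\kappa)$ |
|---|---|
| $\kappa=0$, every $m$ | $1/(1-(1-1/m)^m)$ |
| fixed $\kappa<1$ | $1/(1-e^{-(1-\kappa)})+o(1)$ |
| $1-\kappa=\xi/\sqrt m$, fixed $\xi>0$ | $r+\max_{k\ge1}\{\frac{k-1}{2k}-\frac{k-1}{\xi^2}\}+o(1)$ |
| $0<1-\kappa\le2/\sqrt m$ | $r+o(1)$ |
| $9/m^2\le1-\kappa\le1/(3\sqrt m)$, large $m$ | $r$ |

Our hard instances split the machines into $k$ groups that serve different elements. In the range of the third row, splitting reduces the loss due to the loads by about $(k-1)/\xi^2$, but lets the penalty add $(k-1)/(2k)$. The main work is to show that, asymptotically, no other structure is harder. We do so by recovering the groups from the dual solutions of several linear programs.

Several of our tools are known. The hidden-set functions come from [6,12], and adding or removing a modular part to control curvature comes from [9]. The convex relaxation is that of [11], and the random rejection threshold follows [5]. We use affine upper bounds as in [7] and round basic solutions as in [3]. The labeling step in Lemma 7 resembles the rounding of Călinescu et al. [13].

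Section 2 gives the definitions, and Section 3 proves the lower bound. Section 4 presents the algorithm and proves Theorem 2. Section 5 proves Theorem 1, and Section 6 concludes.

## 2. Preliminaries

Let $V$ be a set of $n$ elements, and let $I_S$ be the characteristic vector of $S\subseteq V$. For $f:2^V\to\mathbb R_{\ge0}$ we use the following terms.

- $f$ is *polymatroid* if it is nondecreasing and submodular, and $f(\emptyset)=0$.
- $f$ has *curvature at most $\kappa$* if $f(S\cup\{j\})-f(S)\ge(1-\kappa)f(\{j\})$ whenever $j\notin S$.
- The *Lovász extension* of $f$ is $\hat f(x)=\int_0^1f(\{j:x_j>t\})\,dt$ for $x\in[0,1]^V$.

For submodular $f$, the extension is convex and piecewise linear, and the greedy algorithm computes a subgradient [14]. Therefore the convex programs below can be solved in polynomial time by the ellipsoid method.

An instance consists of polymatroid load functions $f_1,\dots,f_m$ of curvature at most $\kappa$ and a polymatroid penalty $\pi$, all given by value oracles. We seek a partition $(A_1,\dots,A_m,R)$ of $V$ minimizing $\max_if_i(A_i)+\pi(R)$. The minimum is denoted by OPT.

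For fixed $m$ and $\kappa$, let $\rho(m,\kappa)$ be the infimum of the ratios achievable with probability at least $2/3$ using a number of queries polynomial in $n$. All our upper bounds come from one deterministic algorithm, which also runs in polynomial time on rational data.

Put $w_{ij}=f_i(\{j\})$ and $\gamma_i(S)=f_i(S)-\delta\sum_{j\in S}w_{ij}$. By the curvature bound, $\gamma_i$ is nondecreasing and nonnegative. For $T\subseteq V$ and $p\in\mathbb R^V_{\ge0}$, define

$$u_i^T(p)=\gamma_i(T)+\sum_jw_{ij}\big(1-\kappa I_T(j)\big)p_j .$$

Since $f_i(S)\le f_i(S\cap T)+\sum_{j\in S\setminus T}w_{ij}$ and $\gamma_i(S\cap T)\le\gamma_i(T)$, we have

$$f_i(S)\le u_i^T(I_S)\qquad\text{for all }S,T\subseteq V. \tag{1}$$

## 3. The Lower Bound

Fix $\varepsilon>0$. For $A\subseteq V$, an integer $\alpha\ge1$ and $p\in[0,1]$, define

$$g_{A,\alpha,p}(S)=\min\Big\{\alpha,\ |S\setminus A|+\min\{|S\cap A|,(p+\varepsilon)\alpha\}\Big\}.$$

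Sums and truncations of polymatroid functions are polymatroid, so this function is polymatroid. Its singleton values are at most one.

**Lemma 1.** *Fix $S$. Suppose that its elements belong to $A$ independently, each with probability at most $p$. Then $g_{A,\alpha,p}(S)=\min\{\alpha,|S|\}$ with probability at least $1-e^{-2\varepsilon^2\alpha}$.*

**Proof.** Fix $S'\subseteq S$ of size $\min\{\alpha,|S|\}$. By Hoeffding's inequality, $|S'\cap A|\le(p+\varepsilon)\alpha$ with the stated probability. In that case, $g_{A,\alpha,p}(S)\ge g_{A,\alpha,p}(S')=|S'|$. The reverse inequality always holds. ∎

**Theorem 3.** *Let $k,h$ be positive integers with $kh\le m$, and let $d'=\delta+\kappa/h$. Achieving any fixed ratio below*

$$\frac1{1-(1-d'/k)^k}$$

*with probability $2/3$ requires $2^{\Omega(n)}$ queries.*

**Proof.** Put $\omega=1-d'/k$. For $l=1,\dots,k$, let $y_l=\omega^{l-1}$, with $y_1=1$, and let $a_l=1/(d'y_l)$. Put $a_0=0$ and $c=a_k$.

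Let $1/\varepsilon$ be an integer, and let $N$ be a large multiple of $h/\varepsilon$. The ground set consists of blocks $V_1,\dots,V_k$ of size $N$. Form $k$ disjoint groups of $h$ machines.

Choose a hidden partition $(A_1^*,\dots,A_m^*,R^*)$ as follows. Independently, each element of $V_l$ is rejected with probability $1-y_l$, and otherwise goes to a uniformly random machine of group $l$. A machine $i$ in group $l$ has load function

$$f_i(S)=\frac{a_lh}N\Big(\delta|S\cap V_l|+\kappa\,g_{A_i^*,N/h,y_l/h}(S\cap V_l)\Big)+c\,|S\setminus V_l|.$$

Machines outside the groups have load function $c|S|$. All these functions have curvature at most $\kappa$. The penalty is

$$\pi(S)=\sum_{l=1}^k\frac{a_l-a_{l-1}}{\varepsilon N}\,g_{R^*,\varepsilon N,1-y_l}\big(S\cap(V_1\cup\dots\cup V_l)\big).$$

*The hidden partition is cheap.* With probability $1-e^{-\Omega(N)}$, every machine $i$ of every group $l$ has $|A_i^*|\le(y_l+\varepsilon)N/h$. Then

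$$f_i(A_i^*)\le a_l(d'y_l+\varepsilon)\le1+\varepsilon c.$$

Also, $\pi(R^*)\le\sum_l(a_l-a_{l-1})(1-y_l+\varepsilon)$. We have $a_1y_1=1/d'$, and $(a_l-a_{l-1})y_l=1/k$ for $l\ge2$. Therefore,

$$\mathrm{OPT}\le1+c-\frac1{d'}-\frac{k-1}k+2\varepsilon c=c\,(1-\omega^k+2\varepsilon). \tag{2}$$

*A comparison instance has no cheap partition.* Replace each $g_{A,\alpha,p}(S)$ by $\min\{\alpha,|S|\}$. The resulting instance does not depend on the hidden partition. Consider any partition $(A_1,\dots,A_m,R)$ in it. Let $l$ be the first index with $|R\cap V_l|\ge\varepsilon N$, or let $l=k+1$ if there is none. The penalty is at least $c-a_{l-1}$.

If $l>1$, at least $(1-\varepsilon)N$ elements of $V_{l-1}$ are accepted. Either one of them goes to a machine outside group $l-1$, or some machine of that group receives at least $(1-\varepsilon)N/h$ of them. In both cases the maximum load is at least $(1-\varepsilon)a_{l-1}$. Thus every partition has value at least $(1-\varepsilon)c$.

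*The two instances are hard to distinguish.* Fix the random bits of an algorithm making $Q$ queries, and run it on the comparison instance. Its queries and its $m+1$ output sets are independent of the hidden partition. An element of $V_1\cup\dots\cup V_l$ belongs to $R^*$ with probability at most $1-y_l$, so Lemma 1 applies to every function used above.

By a union bound, the two instances agree on all these sets with probability $1-(Q+m+1)e^{-\Omega(N)}$. The algorithm then returns the same partition on the hidden instance, with value at least $(1-\varepsilon)c$. Now average over the random bits, compare with (2), and choose $\varepsilon$ small. ∎

## 4. The Algorithm and Exact Ratios

A *fractional solution* consists of numbers $x_{ij},z_j\ge0$ with $\sum_ix_{ij}+z_j=1$ for all $j$. Its value is $L+P$, where $L=\max_i\hat f_i(x_i)$ and $P=\hat\pi(z)$. For $t\ge0$ and $0\le\theta<1$, put

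$$T_i(t)=\{j:x_{ij}>t\},\qquad J(\theta)=\{j:z_j\le\theta\}.$$

An *offer* of machine $i$ is a vector $p_i\in\mathbb R^V_{\ge0}$ with $p_{ij}=0$ whenever $x_{ij}=0$. Its *cost* is $\min_{t\ge0}u_i^{T_i(t)}(p_i)$. Offers $p_1,\dots,p_m$ *cover* $j$ if $\sum_ip_{ij}\ge1$. Let $M(\theta)$ be the least $a$ such that offers of cost at most $a$ cover all of $J(\theta)$. The function $M$ is nondecreasing.

**Lemma 2.** *Let $0<\tau\le1$ and $\rho'\ge1/\tau$. Suppose that every fractional solution of every instance satisfies*

$$\frac1\tau\int_0^\tau M(\theta)\,d\theta\le\rho'L.$$

*Then Algorithm 1 has ratio at most $\rho'+m\varepsilon$. In particular, $\rho(m,\kappa)\le\rho'$.*

---

**Algorithm 1:** Rounding with level sets.

1. Put $K_0=\lceil1/(\delta\varepsilon)\rceil$. Perform Steps 2–4 for all disjoint sets $B_1,\dots,B_m$ of size at most $K_0$.
2. Put $\mu_i=\min_{j\in B_i}w_{ij}$ if $|B_i|=K_0$, and $\mu_i=0$ otherwise. Find a fractional solution minimizing $L+P$ subject to $x_{ij}=1$ for $j\in B_i$, and $x_{ij}=0$ for $j\notin B_i$ with $w_{ij}>\mu_i$. Skip this choice if there is none.
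3. For each distinct set $J=J(\theta)$ and each tuple of level sets $T_i=T_i(t_i)$, find a basic optimal solution of
$$\min\Big\{a:\ u_i^{T_i}(p_i)\le a\ \ \forall i,\quad \sum_ip_{ij}=1\ \ \forall j\in J,\quad p\ge0\Big\},$$
with variables $p_{ij}$ only for $j\in J$ and $x_{ij}>0$.
4. For each such solution, reject $V\setminus J$ and assign every $j\in J$ to some machine with $p_{ij}>0$.
5. Output the best partition found.

---

**Proof.** The algorithm solves $n^{O(mK_0)}$ programs. Take an optimal partition $(A_1^*,\dots,A_m^*,R^*)$. Let $B_i$ consist of the $K_0$ elements of $A_i^*$ with largest $w_{ij}$, or of all of $A_i^*$ if it has fewer elements. For this choice the optimal partition is feasible in Step 2, so $L+P\le\mathrm{OPT}$. Moreover, $\mu_i\le f_i(A_i^*)/(\delta K_0)\le\varepsilon\,\mathrm{OPT}$.

Since $\int_0^1\pi(V\setminus J(\theta))\,d\theta=P$, some $\theta<\tau$ satisfies

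$$M(\theta)+\pi(V\setminus J(\theta))\le\rho'L+P/\tau\le\rho'\,\mathrm{OPT}.$$

For this $\theta$, some program in Step 3 has value $M(\theta)$. A basic solution has at most $|J|+m$ positive variables, so at most $m$ elements are split between machines. A split element lies in none of $B_1,\dots,B_m$, so $w_{ij}\le\mu_i$ on the machine $i$ that receives it. By (1), every load is at most $M(\theta)+m\varepsilon\,\mathrm{OPT}$. ∎

It remains to bound $M$. If $L=0$, then $w_{ij}x_{ij}=0$ for all $i,j$, and $M=0$. Hence we scale the loads so that $L=1$ from now on. Put

$$v_{ij}=\delta w_{ij}x_{ij},\qquad G_i=\int_0^1\gamma_i(T_i(t))\,dt.$$

Then $G_i+\sum_jv_{ij}=\hat f_i(x_i)\le1$. For any $s>0$, the cost of an offer is at most its average over $t\in[0,1/s]$, and

$$s\int_0^{1/s}u_i^{T_i(t)}(p_i)\,dt\le sG_i+\sum_jw_{ij}\big(1-\kappa\min\{1,sx_{ij}\}\big)p_{ij}. \tag{3}$$

Define $\psi(q)=\delta q/(1-\kappa q)$ for $0\le q\le1$, and $\psi(q)=1$ for $q>1$. Then $(1-\kappa\min\{1,q\})\psi(q)\le\delta q$. So for multipliers $c_j\ge0$, the offer $p_{ij}=c_j\psi(sx_{ij})$ satisfies

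$$s\int_0^{1/s}u_i^{T_i(t)}(p_i)\,dt\le s\Big(G_i+\sum_jc_jv_{ij}\Big). \tag{4}$$

Let $r(h)=h/(\delta h+\kappa)$ and $r(0)=0$, so that $r(m)=r$. Put $Y=\delta r^2$ and $\nu=\kappa r/m=1-\delta r$. For $\kappa>0$ we have

$$Y+m\nu^2/\kappa=r. \tag{5}$$

**Lemma 3.**

1. *If $h\ge1$ and $q_1,\dots,q_h\ge0$ have sum at least $r(h)$, then $\sum_i\psi(q_i)\ge1$.*
2. *If $\kappa>0$, $\beta>0$ and $0\le q\le1$, then $\beta q\le Y\psi(q)+(\sqrt\beta-\delta r)^2/\kappa$.*

**Proof.** In the first claim we may assume that all $q_i\le1$. Since $\psi$ is increasing and convex on $[0,1]$, the sum is at least $h\psi(r(h)/h)=1$.

For the second claim, put $p=\psi(q)$ and $b=\delta+\kappa p$. Then $q=p/b$, and

$$\kappa(\beta q-Yp)=\beta+\delta^2r^2-\Big(\frac{\beta\delta}b+\delta r^2b\Big)\le\beta+\delta^2r^2-2\delta r\sqrt\beta.\qquad∎$$

Take $s=r/(1-\theta)$ and $c_j=1$. By (4) and Lemma 3(1),

$$M(\theta)\le\frac r{1-\theta}. \tag{6}$$

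**Proof of Theorem 2.**

*Part 1.* Theorem 3 with $k=1$ and $h=m$ gives $\rho\ge r$. For $\tau=1-e^{-d}$, inequality (6) gives $\int_0^\tau M\le1$, so Lemma 2 gives $\rho\le1/\tau$.

Suppose that rejection is forbidden. The lower bound $r$ still holds, because the hidden partition for $k=1$ rejects nothing. Algorithm 1 with the constraint $z=0$ has ratio $r+m\varepsilon$, because $M(0)\le r$.

*Part 2.* The hypothesis says that $\nu Y\ge8$. In particular, $Y\ge8$ and $d<1$. Fix $\theta\le d$. Let $c_j=1+4rz_j/Y$ for $j\in J(\theta)$, and $c_j=0$ otherwise. Define

$$\ell_i=1+\sum_j(c_j-1)v_{ij},\qquad H(\ell)=\big(\max\{\sqrt\ell-\delta r,0\}\big)^2,\qquad a=Y+\frac1\kappa\sum_iH(\ell_i).$$

We have $0\le\ell_i\le1+4/Y$. On this range, $\sqrt\ell-\delta r\le\nu+2/Y\le5\nu/4$. Hence $a\le2r$ by (5).

We claim that $M(\theta)\le a$. Put $\beta_i=\max\{\ell_i,\delta^2r^2\}$, and let machine $i$ offer $c_j\psi(ax_{ij}/\beta_i)$. By (4), the cost is at most $a\ell_i/\beta_i\le a$.

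Let $j\in J(\theta)$. If some $ax_{ij}/\beta_i\ge1$, then $j$ is covered. Otherwise, summing Lemma 3(2) over the machines gives

$$a(1-z_j)\le Y\sum_i\psi(ax_{ij}/\beta_i)+a-Y.$$

Thus $\sum_i\psi(ax_{ij}/\beta_i)\ge1-2\sigma$, where $\sigma=rz_j/Y\le1/8$. Since $(1+4\sigma)(1-2\sigma)\ge1$, the element is covered. This proves the claim.

The function $H$ is convex, with $H(0)=0$ and $H(1)=\nu^2$. On $[1,1+4/Y]$, its derivative $(\sqrt\ell-\delta r)/\sqrt\ell$ is at most $5\nu/4$. Since $\nu^2\le5\nu/4$, it follows that

$$H(\ell_i)\le\nu^2+\frac{5\nu}Y\sum_{j\in J(\theta)}rz_jv_{ij}-\nu^2\sum_{j\notin J(\theta)}v_{ij}.$$

Choose $\theta$ uniformly in $[0,d]$. An element with $z_j\le d$ lies outside $J(\theta)$ with probability $rz_j$. Its expected contribution to the last two terms is at most $rz_jv_{ij}(5\nu/Y-\nu^2)\le0$. The other elements also contribute at most zero. By (5), the mean of $a$ is at most $r$, and Lemma 2 gives $\rho\le r$.

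For the stated range of $\kappa$, note that $\delta r^3\ge\delta/(\delta+1/m)^3$. The right side first increases and then decreases in $\delta$. It equals $(9+o(1))m$ at both ends of the range, while $\kappa=1-o(1)$ throughout.

*Part 3.* The lower bound is Theorem 3 with $k=m$ and $h=1$. For the upper bound, let machine $i$ offer $x_{ij}/(1-z_j)$ on $J(\theta)$. These offers cover $J(\theta)$. Since $\kappa=0$, the cost is $\sum_{j\in J(\theta)}v_{ij}/(1-z_j)$.

Let $Z_i$ be a random variable obtained by choosing $j$ with probability $v_{ij}$ and setting $Z_i=1-z_j$. With the remaining probability, set $Z_i=0$. For $t=1-\theta>0$, the cost above is the mean of $\mathbf 1[Z_i\ge t]/Z_i$, read as zero when $Z_i=0$. Therefore,

$$M(1-t)\le\mathbb E\max_i\frac{\mathbf 1[Z_i\ge t]}{Z_i}.$$

Put $t_0=(1-1/m)^m$. For a fixed outcome, sort the values $Z_i$ exceeding $t_0$ and append ones to get $t_1\le\dots\le t_m$. By the arithmetic–geometric mean inequality,

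$$\int_{t_0}^1\max_i\frac{\mathbf 1[Z_i\ge t]}{Z_i}\,dt\le\sum_{l=1}^m\Big(1-\frac{t_{l-1}}{t_l}\Big)\le m-mt_0^{1/m}=1.$$

Apply Lemma 2 with $\tau=1-t_0$ and $\rho'=1/\tau$. ∎

## 5. The Ratio for Many Machines

In this section, we consider a sequence of pairs $(m,\kappa)$ with $m\to\infty$. Write

$$X=md^2,\qquad \overline M=\frac1d\int_0^dM(\theta)\,d\theta.$$

All asymptotic estimates are uniform over instances and fractional solutions. They may depend on the constants fixed in each proof. When $d\le1/2$, inequality (6) gives $M(d)\le r+2$.

### 5.1. Small Values of $X$

When $X$ is small, there are two possibilities. Either accepting all of $J(d)$ costs almost nothing extra, or rejecting elements lowers the maximum load by a large constant.

**Lemma 4.** *If $X\to0$, then $\rho(m,\kappa)\le r+o(1)$.*

**Proof.** Here $d\to0$ and $\kappa\to1$. Fix $0<\varepsilon<1$, and put

$$D=2/\varepsilon,\qquad\eta=\varepsilon/D,\qquad s=r+3\varepsilon,\qquad s'=(1+\eta)s,\qquad J_0=J(\varepsilon d).$$

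For large $m$, every $j\in J_0$ satisfies $s(1-z_j)\ge r+\varepsilon$. By Lemma 2, it suffices to show that $\overline M\le r+4\varepsilon$ for large $m$.

Let $p_i^0$ be the offer equal to $\psi(sx_{ij})$ on $J_0$ and zero elsewhere. Call machine $i$ *busy* if this offer costs more than $s-D$. Let $Q$ be the set of busy machines.

Consider a busy machine $i$. Put $U(t)=u_i^{T_i(t)}(p_i^0)$ and $\sigma=\sum_{j\notin J_0}v_{ij}$. By (4), $\int_0^{1/s}U\le1-\sigma$. Since $U(t)>s-D$ for every $t$,

$$s'\int_0^{1/s'}U(t)\,dt\le s'(1-\sigma)-\eta(s-D)=s+\varepsilon-s'\sigma.$$

Extend $p_i^0$ by the values $\psi(s'x_{ij})$ for $j\notin J_0$. As in (4), this adds at most $s'\sigma$ to the average over $[0,1/s']$. Hence the extended offer costs at most $s+\varepsilon$.

*Case 1: $r-r(m-|Q|)\ge1+1/\eta$.* Let the busy machines use their extended offers, and let the others offer $\psi(sx_{ij})$ on all elements. By Lemma 3(1), $J_0$ is covered.

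Let $j\in J(d)\setminus J_0$, so that $s(1-z_j)\ge r-1$. If $s\sum_{i\in Q}x_{ij}\ge1/\eta$, the arguments of $\psi$ for $j$ sum to at least $r$. Otherwise, the arguments on the machines outside $Q$ sum to more than $r-1-1/\eta\ge r(m-|Q|)$; in particular, such machines exist. In both cases Lemma 3(1) shows that $j$ is covered. Thus $\overline M\le M(d)\le r+4\varepsilon$.

*Case 2: $r-r(m-|Q|)<1+1/\eta$.* The function $r(h)$ is concave, and its derivative at $m$ is $\kappa r^2/m^2=\kappa/(mX)$. Hence $|Q|=O(mX)$.

Put $\beta_i=s/(s-D)=1+O(d)$ for $i\in Q$, and $\beta_i=1$ otherwise. Let machine $i$ offer $\psi(sx_{ij}/\beta_i)$ on $J_0$. Each offer costs at most $s-D$, by (4) for busy machines and by definition for the others.

Let $j\in J_0$. If some argument of $\psi$ is at least one, $j$ is covered. Otherwise, Lemma 3(2) gives

$$r+\varepsilon\le Y\sum_i\psi(sx_{ij}/\beta_i)+\frac{m\nu^2}\kappa+O\big(|Q|(\nu d+d^2)\big).$$

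Since $\nu d\le1/m$, the last term is $O(X+X^2)=o(1)$. By (5), $j$ is covered for large $m$. Therefore $M(\varepsilon d)\le s-D$, and

$$\overline M\le\varepsilon(s-D)+(1-\varepsilon)(r+2)\le r+3\varepsilon^2.\qquad∎$$

### 5.2. The Transition Range

We need two elementary inequalities.

**Lemma 5.** *For every $X>0$ and every probability vector $(\Delta_1,\dots,\Delta_K)$,*

$$\frac12\sum_l\Delta_l^2+\frac1X\Big(\sum_l\sqrt{\Delta_l}\Big)^2\ge\Psi(X)+\frac1X.$$

**Proof.** Take a vector minimizing the left side, and suppose that $\Delta_1,\Delta_2$ are positive and unequal. Fix $S=\Delta_1+\Delta_2$ and all other coordinates. The parameter $t=\sqrt{\Delta_1}+\sqrt{\Delta_2}$ ranges over $[\sqrt S,\sqrt{2S}]$, and its current value is interior. Up to a constant, the objective is

$$-\tfrac14(t^2-S)^2+(t+\sigma)^2/X$$

for some $\sigma\ge0$. Its derivative vanishes, so $2/X\le t^2-S$. Its second derivative is then $S-3t^2+2/X\le-2t^2<0$, a contradiction.

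Hence the minimizer is uniform on its support. If the support has size $k$, the value is $1/(2k)+k/X$. ∎

**Lemma 6.** *Let $0\le U\le U'$ be vectors with coordinate sums $0<u\le u'$. Then $u\,\|U/u-U'/u'\|_1\le2(u'-u)$.*

**Proof.** The left side is at most $\|U-U'\|_1+\|U'-(u/u')U'\|_1=2(u'-u)$. ∎

**Lemma 7.** *If $X\to X_0\in(0,\infty)$, then $\rho(m,\kappa)\le r+\frac12-\Psi(X_0)+o(1)$.*

**Proof.** Here $d\to0$ and $\kappa\to1$. Since $d-\delta=\kappa d^2/X$, we have $\delta/d\to1$ and $1/\delta=r+1/X_0+o(1)$. Fix a positive integer $K$, and put

$$\Gamma=\Psi(X_0)+\frac1{X_0},\qquad C=K(\Gamma+2),\qquad s=\frac1\delta-C.$$

For $k=1,\dots,K$, let $J_k=J(kd/K)$ and $M_k=M(kd/K)$. Then $\overline M\le\frac1K\sum_kM_k$. We will show that

$$\frac1K\sum_kM_k\le\frac1\delta+\frac12-\Gamma+\frac1K+o(1). \tag{7}$$

Since $\Psi\le1/2$ and $K$ is arbitrary, Lemma 2 with $\tau=d$ then proves the claim.

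Every $M_k$ is at most $r+2\le1/\delta+2$. If $M_1\le s$, the left side of (7) is at most $1/\delta+2-C/K=1/\delta-\Gamma$. We may therefore assume that $M_k>s$ for all $k$.

*Step 1: linear programs and their duals.* Put

$$q_{ij}=\min\{1,sx_{ij}\},\qquad b_{ij}=x_{ij}(1+\kappa q_{ij}),\qquad b_j=\sum_ib_{ij}.$$

Let $\bar v_{ij}=v_{ij}/\sum_{j'}v_{ij'}$, or $\bar v_{ij}=0$ if the denominator is zero. Define

$$a_k=\min\Big\{a:\ \sum_j\bar v_{ij}e_{ij}\le a\ \ \forall i,\quad\sum_ib_{ij}e_{ij}\ge1\ \ \forall j\in J_k,\quad e\ge0\Big\}.$$

This program is feasible, because $b_j\ge1-z_j\ge1-d$ on $J_k$. For an optimal solution, the offers $p_{ij}=b_{ij}e_{ij}$ cover $J_k$. By (3) and $(1-\kappa q)(1+\kappa q)\le1$, the cost of $p_i$ is at most

$$sG_i+\frac1\delta\sum_jv_{ij}e_{ij}\le sG_i+(1-G_i)\frac{a_k}\delta\le\max\Big\{s,\frac{a_k}\delta\Big\}.$$

Since $M_k>s$, we obtain

$$M_k\le a_k/\delta\qquad\text{and}\qquad a_k>1-C\delta. \tag{8}$$

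By duality, there are $\lambda_i^k,\alpha_j^k\ge0$, with $\alpha_j^k=0$ for $j\notin J_k$, such that

$$\sum_i\lambda_i^k=1,\qquad\sum_j\alpha_j^k=a_k,\qquad\alpha_j^kb_{ij}\le\lambda_i^k\bar v_{ij}.$$

Summing the last inequalities gives

$$(1-d)a_k\le\sum_j\alpha_j^kb_j\le1. \tag{9}$$

By (8) and (9), $a_k=1+O(d)$, and the total slack is small:

$$\sum_{k,i,j}\big(\lambda_i^k\bar v_{ij}-\alpha_j^kb_{ij}\big)\le\sum_k\big(1-(1-d)a_k\big)=O(d). \tag{10}$$

*Step 2: recovering the groups.* Put $\alpha_j=\sum_k\alpha_j^k$ and $\lambda_i=\sum_k\lambda_i^k$. We ignore elements with $\alpha_j=0$, and note that $\sum_j\alpha_j=O(1)$.

Choose $\eta$ uniformly in $(0,\sqrt d)$. Define the labels

$$l(j)=\min\{k:\alpha_j^k>\eta\alpha_j\},\qquad l(i)=\min\{k:\lambda_i^k>\eta\lambda_i\},$$

with $l(i)=K$ if $\lambda_i=0$. The labels exist once $\sqrt d<1/K$. Since $\alpha_j^{l(j)}>0$, we have $z_j\le l(j)d/K$.

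Suppose that $x_{ij}>0$. Then $\lambda_i\bar v_{ij}\ge\alpha_jb_{ij}>0$. The labels of $i$ and $j$ differ only if $\eta$ lies between $\alpha_j^k/\alpha_j$ and $\lambda_i^k/\lambda_i$ for some $k$. Apply Lemma 6 to $U=(\alpha_j^kb_{ij})_k$ and $U'=(\lambda_i^k\bar v_{ij})_k$. This gives

$$\alpha_jb_{ij}\Pr[l(i)\ne l(j)]\le\frac2{\sqrt d}\sum_k\big(\lambda_i^k\bar v_{ij}-\alpha_j^kb_{ij}\big).$$

Let $\sigma_j=1-\sum_{i:\,l(i)=l(j)}x_{ij}$ be the part of $j$ that is rejected or assigned outside its own group. By (10), $x_{ij}\le b_{ij}$ and $z_j\le d$, we can fix $\eta$ so that

$$\sum_j\alpha_j\sigma_j=O(\sqrt d). \tag{11}$$

*Step 3: small groups lose less.* Let $m_l$ be the number of machines with label $l$. Put $c_l=\min\{C,\ m/(X_0m_l)\}$, with $c_l=C$ if $m_l=0$.

For $x\ge0$ and $0\le t\le1/2$, both $sx^2$ and $x$ are at least $2tx-t^2/s$. Hence

$$x\min\{1,sx\}\ge2tx-t^2/s.$$

Let $j$ have label $l$, and take $t=c_ld$. For large $m$ we have $t\le1/2$, and $m_lt/s\le md/(X_0s)=1+o(1)$. Summing over the machines with label $l$, we get

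$$\sum_ix_{ij}q_{ij}\ge2t(1-\sigma_j)-m_lt^2/s\ge t-2t\sigma_j-o(d).$$

Since $b_j=1-z_j+\kappa\sum_ix_{ij}q_{ij}$ and $\kappa\to1$,

$$b_j\ge1+d\Big(c_l-\frac lK\Big)-2Cd\,\sigma_j-o(d). \tag{12}$$

Put $W_k=\min_{l\le k}(c_l-l/K)$. Multiply (12) by $\alpha_j^k$ and sum over $j$. An element with $l(j)>k$ has $\alpha_j^k\le\sqrt d\,\alpha_j$, so these elements have total weight $O(\sqrt d)$. All the numbers $c_l-l/K$ lie in $[-1,C]$. Thus (9) and (11) give

$$1\ge a_k(1+dW_k)-o(d).$$

By (8), we conclude that

$$M_k\le\frac1\delta-W_k+o(1). \tag{13}$$

*Step 4: averaging.* Choose $l_k\le k$ attaining $W_k$. Let $n_l$ be the number of indices $k$ with $l_k=l$, and let $\Delta_l=n_l/K$. These indices are distinct and at least $l$, so

$$\sum_k(k-l_k)\ge\sum_l\frac{n_l(n_l-1)}2.$$

Consequently,

$$-\frac1K\sum_kW_k=\frac1{K^2}\sum_kl_k-\sum_l\Delta_lc_l\le\frac12+\frac1K-\Big(\frac12\sum_l\Delta_l^2+\sum_l\Delta_lc_l\Big).$$

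We claim that the bracket is at least $\Gamma$. If $c_l=C$ for some $l$ with $\Delta_l>0$, it is at least $C/K\ge\Gamma$. Otherwise, the Cauchy–Schwarz inequality and $\sum_lm_l=m$ give

$$\sum_l\Delta_lc_l=\frac m{X_0}\sum_{l:\,\Delta_l>0}\frac{\Delta_l}{m_l}\ge\frac1{X_0}\Big(\sum_l\sqrt{\Delta_l}\Big)^2,$$

and Lemma 5 applies. Together with (13), this proves (7). ∎

### 5.3. Proof of Theorem 1

The function $\Psi$ is continuous, equals $1/2$ on $(0,4]$, and tends to zero at infinity. Put $\Psi(0)=1/2$ and $\Psi(\infty)=0$. Define

$$E_k(t)=\frac1{1-(1-t/k)^k}-\frac1t,\qquad E(t)=\frac1{1-e^{-t}}-\frac1t.$$

These functions extend continuously to $[0,1]$, with $E_k(0)=(k-1)/(2k)$ and $E(0)=1/2$. Moreover, $E_k\to E$ pointwise.

If Theorem 1 fails, its error stays bounded away from zero along some sequence of pairs $(m,\kappa)$ with $m\to\infty$. Passing to a subsequence, assume that $d\to d_0\in[0,1]$ and $X\to X_0\in[0,\infty]$. Note that $d_0=0$ unless $X_0=\infty$. We obtain a contradiction by showing that

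$$\rho(m,\kappa)-r\ \longrightarrow\ E(d_0)-\Psi(X_0).$$

If $X_0=0$, the claimed limit is zero. This follows from Theorem 2(1) and Lemma 4.

Let $X_0>0$. Fix $k$ and apply Theorem 3 with $h=\lfloor m/k\rfloor$. Then $d'-d=\kappa(k-1+o(1))/m$, so

$$\frac1{d'}=r-\frac{k-1}{X_0}+o(1),$$

where the fraction is zero if $X_0=\infty$. Since $\rho\ge1/d'+E_k(d')$,

$$\liminf(\rho-r)\ge\sup_k\Big\{E_k(d_0)-\frac{k-1}{X_0}\Big\}\ge E(d_0)-\Psi(X_0).$$

The matching upper bound is Lemma 7 when $X_0<\infty$, and Theorem 2(1) when $X_0=\infty$. ∎

## 6. Conclusions and Future Work

For the heterogeneous SLB with submodular penalties, we determined how far a curvature bound $\kappa<1$ on the loads improves the ratio $m+1$ of [11]. The answer holds for fixed $m$, up to an additive error that vanishes uniformly as $m$ grows. It is exact in the two ranges of Theorem 2. Asymptotically, the hardest instances split the machines into equal groups, whose number is governed by $m(1-\kappa)^2$.

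We have not determined $\rho(m,\kappa)$ exactly for every pair. For two machines, Theorem 3 gives $\rho(2,\kappa)\ge\max\{4/3,\ 2/(2-\kappa)\}$, and we do not know whether equality always holds. The running time of Algorithm 1 is exponential in $m/(1-\kappa)$, so our upper bounds do not cover the case where $m$ is part of the input. The corresponding question under the homogeneous setting is also left open here.
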